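# A Dichotomy for Unions of Conjunctive Queries on Random Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of computing exactly the probability of a constant-free Union of Conjunctive Queries (UCQ) when the underlying database is random. Over a domain of size $n$, each tuple of each relation $R$ is stored independently with probability $n^{-t\alpha_R+o(1)}$. Earlier dichotomies classify UCQs by their worst case. We prove that every UCQ, over relations of any arity, has a threshold $\tau\in[0,\infty]$ for every vector $\alpha$ of nonnegative exponents.

For $t>\tau$, the query can be evaluated in polynomial time on almost every database, whatever probabilities its tuples receive. For $t<\tau$, it is #P-hard on almost every database, even if the reduction may only assign the probabilities $0$, $1/2$ and $1$. Moreover, for $t<\tau$, if the probabilities are themselves random numbers with $O(\log n)$ bits, then no polynomial time algorithm succeeds on $9/10$ of the inputs unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$. We make no claim for $t=\tau$.

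On complete databases, our argument gives a short new proof of the dichotomies of Dalvi and Suciu and of Kenig and Suciu.

## 1 Introduction

Fix a UCQ $Q$. A *tuple-independent database* (TID) is a set $D$ of tuples, each with a probability. The query evaluation problem asks for the probability that $Q$ holds in a random subset of $D$. Dalvi and Suciu [7] proved that this problem is either in PTIME or #P-hard, and called the query *safe* or *unsafe* accordingly. Kenig and Suciu [14] proved that unsafe queries stay hard when all probabilities are in $\{0,1/2,1\}$, which is the *generalized model counting* problem.

Both hardness proofs design the database $D$. They do not say whether an unsafe query is hard on a typical database, and the answer turns out to depend on the density of the data. Consider

$$Q_\triangle=\exists x\,\exists y\,\exists z\,\big(S_1(x,y)\wedge S_2(y,z)\wedge S_3(z,x)\big)$$

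on random relations of density $n^{-t}$. As soon as $t<1$, the database has many triangles and large tree-width. Yet $Q_\triangle$ remains tractable for all $t>1/2$, and it is hard for all $t<1/2$.

In this paper we show that every UCQ has such a threshold. We define a notion of safety that depends on the density, give an algorithm for the queries that are safe in this sense, and prove that the others are hard.

### 1.1 Significance

The motivating question of [14] is which restrictions on the input make an unsafe query tractable. Bounded tree-width does [1], and so does symmetry for two-variable sentences [5]. Restricting the probability values does not [14]. We answer this question for random data, at every polynomial density other than the critical one.

We know of no earlier average-case classification of UCQs on TIDs. The closest results are of two kinds.

* Amarilli, Bourhis and Senellart [2] and Amarilli and Monet [3] exhibit particular queries that are hard on every constructible family of graphs of unbounded tree-width. As $Q_\triangle$ shows, the tree-width of the data does not determine the complexity of a general query.
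* Average-case hardness is known for particular counting problems, such as the permanent [15] and the Sherrington–Kirkpatrick partition function [9]. Fine-grained versions are known for counting cliques and other fixed patterns [6, 8].

Our theorem covers all UCQs, including those with self-joins. It does not use the dichotomies of [7, 14], and yields both of them when the database is complete.

### 1.2 Chosen vs. Random Probabilities

There are two ways to put probabilities on a random database. An adversary may choose them after seeing the database, or they may be random too. The threshold is the same for both.

Our algorithm works for all probabilities at once. Our reduction needs only the values $\{0,c,1\}$, for any fixed rational $c\in(0,1)$. A standard random self-reduction [15, 10] then transfers hardness to random probabilities with $O(\log n)$ bits. We do not treat the case where every stored tuple has probability $1/2$ and nothing is left to choose.

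### 1.3 Safety at a Given Density

The algorithm of [7] alternates two steps. It applies inclusion/exclusion and cancels equivalent terms. Then it finds a separator variable, which splits the lineage into independent parts. Both steps become more powerful on sparse data. Two terms may cancel because they differ only on patterns that are too dense to occur. Also, the tuples of a connected part of the lineage need not share an element: it is enough that their *closures* do.

We take the notion of closure from the theory of sparse random structures, developed by Shelah and Spencer [16], Hrushovski [12], and Baldwin and Shelah [4]. Our main structural observation is that, if the closures have nothing new in common, they can be unfolded into a *bridge*. A bridge is a piece of lineage that connects two disjoint closed sets. A slightly denser random database contains chains of bridges between any two places we choose, and this is what the reduction needs.

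### 1.4 From Bridges to Small Matrices

We borrow several ideas from [14]. We chain bridges in a zig-zag, describe the resulting block by a matrix, and deduce from the connectivity of the lineage that this matrix has rank at least 2. In [14] the *query* is simplified until it is final, which leads to separate proofs for Types I and II. We simplify the *matrix* instead, and no case distinction is needed.

**Lemma 1.1.** *Let $M$ be a matrix of multilinear polynomials in $N$ variables, whose entries are nonnegative and nonincreasing on $[0,1]^N$. Let $c\in(0,1)$. Suppose that $M$ has rank $\le1$ at every point of $\{0,1\}^N$, and rank $\ge2$ at some point of $\{0,c,1\}^N$. Then at some point of $\{0,c,1\}^N$ it has rank exactly 2, and contains a non-singular $2\times2$ submatrix with positive entries.*

*Proof.* Among the points of rank $\ge2$, take one with the fewest coordinates equal to $c$. It has at least one such coordinate. Let $M_0,M_1$ be the matrices obtained by changing that coordinate to 0 and to 1. Both have rank $\le 1$, and $M=(1-c)M_0+cM_1$. Hence $M$ has rank 2.

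Since $0\le M_1\le M_0$, the matrix $M$ has the same support as $M_0$. This support is a product of a set of rows and a set of columns, so it contains every non-singular $2\times2$ submatrix. ∎

### 1.5 Organization

Section 2 defines the random model and the new notion of safety, and states the results. Section 3 proves hardness, and Section 4 gives the algorithm.

## 2 Problem Statement

Fix a vocabulary $\mathcal R$ with arities between 1 and $r$. Fix a Boolean UCQ $Q$ without constants, whose conjunctive queries have at most $k$ atoms each.

A TID is a pair $(D,p)$, where $D$ is a finite set of tuples and $p:D\to[0,1]\cap\mathbb Q$. A *world* is obtained by keeping each tuple $f$ independently with probability $p(f)$, and $\Pr(Q)$ is the probability that the world satisfies $Q$. The worst case is known.

**Theorem 2.1** [7, 14]. *Either $\Pr(Q)$ is computable in PTIME on all TIDs, or computing it is #P-hard on TIDs with probabilities in $\{0,1/2,1\}$.*

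Let $\beta\in\mathbb R_{\ge0}^{\mathcal R}$. A *random database with exponents $\beta$* has domain $[n]$, and contains each $R$-tuple independently with probability $\pi_R(n)=n^{-\beta_R+o(1)}$. We assume that $\pi_R(n)$ is a dyadic rational computable in time polynomial in $n$. Our results hold for every such choice of the $\pi_R$. For example, $\beta=0$ covers both the complete database and the uniformly random one. "Almost every $D$" means with probability $1-o(1)$.

We write $\#\mathrm{IS}(H)$ for the number of independent sets of a graph $H$. Computing it is #P-hard on 3-regular graphs [11].

**Definition 2.2.** The query $Q$ is *easy at $\beta$* if some polynomial time algorithm, given $(D,p)$, either returns $\Pr(Q)$ or rejects, and for almost every $D$ it rejects no $p$.

The query is *hard at $\beta$* if, for every rational $c\in(0,1)$, there are $\gamma>0$ and a deterministic polynomial time oracle algorithm such that the following holds for almost every $D$. Given $D$ and any 3-regular graph $H$ with at most $n^\gamma$ vertices, the algorithm computes $\#\mathrm{IS}(H)$. It asks only for values $\Pr(Q)$ on TIDs $(D,p)$ with $p:D\to\{0,c,1\}$.

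Our main results are the following.

**Theorem 2.3.** *For every constant-free UCQ $Q$ and every $\alpha\in\mathbb R_{\ge0}^{\mathcal R}$ there is $\tau\in[0,\infty]$ such that $Q$ is hard at $t\alpha$ for all $0\le t<\tau$, and easy at $t\alpha$ for all $t>\tau$.*

**Theorem 2.4.** *Let $Q$ be hard at $\beta$, and fix an integer $C\ge4r$. Let $D$ be random with exponents $\beta$, and let each $p(f)$ be independent and uniform in $\{j/n^C:1\le j\le n^C\}$. If a randomized polynomial time algorithm computes $\Pr(Q)$ with probability $\ge9/10$ for all large $n$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

We now describe the criterion that defines $\tau$. Fix $\alpha$.

**Closed sets.** A *structure* is a finite set of elements together with a set of tuples over them. We identify a subset of its elements with the induced substructure. A tuple is *inside* $X$ if all its elements are in $X$. Define

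$$\delta_\alpha(A)=|A|-\sum_{R}\alpha_R\,|R^A|,\qquad \delta_\alpha(A/X)=\delta_\alpha(A)-\delta_\alpha(X),$$

where $|A|$ is the number of elements. A random database with exponents $\alpha$ contains $n^{\delta_\alpha(A)+o(1)}$ copies of $A$ in expectation. The function $\delta_\alpha$ is submodular on the subsets of a structure, and

$$\delta_{t\alpha}(A)=t\,\delta_\alpha(A)+(1-t)|A|.\tag{1}$$

We say that $X$ is *closed* in $A$, and write $X\le A$, if $\delta_\alpha(Y/X)\ge0$ whenever $X\subseteq Y\subseteq A$. To *glue* two structures along a common induced substructure $X$ means to take the union of copies that share exactly $X$.

**Lemma 2.5.**

1. *If $X\le Y\le A$, then $X\le A$.*
2. *If $X\le A$, then $B$ is closed in the structure obtained by gluing $A$ and $B$ along $X$.*
3. *Glue $B_1,\dots,B_m$ in a chain, each $B_i$ to $B_{i+1}$ along a set closed in both. Then every $B_i$ is closed in the result.*

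*Proof.* For (1), let $X\subseteq Z\subseteq A$. Submodularity gives $\delta_\alpha(Z)-\delta_\alpha(Z\cap Y)\ge\delta_\alpha(Z\cup Y/Y)\ge0$, and $\delta_\alpha(Z\cap Y)\ge\delta_\alpha(X)$. For (2), every $Y\supseteq B$ has $\delta_\alpha(Y/B)=\delta_\alpha(Y\cap A/X)$. Item (3) follows by induction, applying (2) in both directions and then (1). ∎

An *attachment* to $X$ is a finite set $P$ of tuples, none of them inside $X$, such that $X\le X\cup P$. A subset of an attachment is an attachment. By Lemma 2.5, so is the union $P\oplus P'$ of two attachments whose elements outside $X$ have been made disjoint.

**Queries over $X$.** A *pattern over $X$* is a set of at most $k$ atoms, whose arguments are variables or elements of $X$. A *query over $X$* is a finite union of patterns, where the variables range over elements *outside* $X$. We write $\bar q(W)=1$ if the set of tuples $W$ does not satisfy $q$, and $\bar q(W)=0$ otherwise.

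The query is *connected* if each of its patterns is nonempty, has a variable in every atom, and is connected through shared variables. The empty union counts as connected. A connected query ignores the tuples inside $X$, and satisfies

$$\bar q(\emptyset)=1,\qquad \bar q(P\oplus P')=\bar q(P)\,\bar q(P').\tag{2}$$

A *minimal match* is an inclusion-minimal set of tuples that satisfies $q$. This notion does not depend on any surrounding database. Given a set $W$ of tuples, consider those that lie in a minimal match contained in $W$, and link two of them if they lie in a common one. The connected classes are the *lineage components* of $W$.

The next lemma is the inclusion/exclusion step of [7], with equivalence taken relative to $\alpha$.

**Lemma 2.6.** *Let $q$ be a query over $X$, let $Y\supseteq X$, and let $\omega$ be a set of tuples inside $Y$. There are connected queries $q_1,\dots,q_m$ over $Y$ and nonzero integers $\mu_i$, such that the functions $\bar q_i$ are pairwise distinct on attachments to $Y$, and*

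$$\bar q(\omega\cup P)=\sum_i\mu_i\,\bar q_i(P)\tag{3}$$

*for every set $P$ whose subsets of at most $k$ tuples are all attachments to $Y$.*

*Proof.* Split each pattern into cases, according to which variables are mapped to which elements of $Y\setminus X$. Evaluate the atoms without variables using $\omega$, and break what remains into connected patterns.

Now $\bar q(\omega\cup P)$ is a Boolean function of the indicators that these connected patterns have no match in $P$. Write this function as a multilinear polynomial. Each monomial equals $\bar q'(P)$ for some connected query $q'$.

If two such queries agree on all attachments, they also agree on $P$, because satisfaction is witnessed by at most $k$ tuples. Merge the terms that agree, and drop those whose coefficient is 0. ∎

We call (3) an *expansion* of $q$ at $(Y,\omega)$, and we call the $q_i$ its *terms*.

**Definition 2.7.** We write $(X,q)\to(Y,q')$ if $X\le Y$ and $q'$ is a term of an expansion of $q$ at $(Y,\omega)$, for some set $\omega$ of tuples of the structure $Y$ that are not inside $X$. A pair is *reachable* if it is obtained from $(\emptyset,Q)$ in one or more such steps.

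A *bridge* for $(X,q)$ is a structure $B$ with $X\le B$, together with:

* sets $F\le B$ and $G\le B$ such that $F\cap G=X$;
* a tuple $f$ inside $F$ and a tuple $g$ inside $G$ that belong to the same lineage component of $B$.

The query $Q$ is *$\alpha$-unsafe* if some reachable pair has a bridge. Otherwise it is *$\alpha$-safe*.

Our main technical result is:

**Theorem 2.8.** *(1) If $Q$ is $\alpha$-unsafe, then it is hard at $t\alpha$ for all $0\le t<1$. (2) If $Q$ is $\alpha$-safe, then it is easy at $t\alpha$ for all $t>1$.*

**Example 2.9.** Take $Q_\triangle$, with all $\alpha_R=1/2$. The pair $(\emptyset,Q_\triangle)$ is reachable. Let $B$ consist of two matches, on $\{1,2,3\}$ and $\{2,3,4\}$, that share one tuple. Let $F=\{1,2\}$ and $G=\{3,4\}$. Starting from either of these sets, we can add the other elements one at a time, each with two tuples. So both sets are closed, $B$ is a bridge, and $Q_\triangle$ is hard at density $n^{-t}$ for $t<1/2$.

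For $t>1/2$, grow a lineage component one match at a time. Each match brings at most one new element, and a new element comes with two new tuples, so it lowers $\delta$ by at least $2t-1$. Therefore almost every database has only components of bounded size, and $Q_\triangle$ is easy.

We end this section by deriving Theorem 2.3. Let

$$\tau=\sup\{t>0: Q\text{ is }t\alpha\text{-unsafe}\},\qquad\sup\emptyset=0.$$

If $t<\tau$, then $Q$ is $t'\alpha$-unsafe for some $t'>t$, and Theorem 2.8(1) applies. If $t>\tau$, then $Q$ is $t'\alpha$-safe for every $t'\in(\tau,t)$, and Theorem 2.8(2) applies.

**Corollary 2.10.** *Either $\Pr(Q)$ is computable in PTIME on all TIDs, or $Q$ is hard at $\beta=0$ and has $\tau>0$ for every $\alpha$.*

*Proof.* Apply Theorem 2.8 to the zero vector. If $Q$ is 0-safe, the algorithm of Section 4 never rejects, because $\delta_0(Y)=|Y|\ge0$.

If $Q$ is 0-unsafe, it is hard at 0. The witness involves finitely many structures, and for small $t>0$ all their subsets are closed with respect to $t\alpha$. For small $t$, moreover, any set of at most $k$ tuples not inside a set $Y$ is an attachment to $Y$, so the expansions remain valid. Hence $Q$ is $t\alpha$-unsafe. ∎

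Taking all $\pi_R=1$ gives Theorem 2.1.

## 3 Hardness of $\alpha$-Unsafe Queries

In this section we prove Theorem 2.8(1) and Theorem 2.4. Fix $t<1$, a rational $c\in(0,1)$, and a reachable pair $(X,q)$ with a bridge $(B,F,G,f,g)$. A *labeling* is an assignment of probabilities in $\{0,c,1\}$.

We first reduce $\#\mathrm{IS}$ to evaluating $q$ on unions of blocks (Sections 3.1–3.3). Then we return to $Q$ and find these instances inside a random database (Section 3.4). Until then we disregard the tuples inside $X$, which $q$ ignores.

### 3.1 The Block TID

Choose an odd integer $L$ with

$$L>2k,\qquad (1-t)(L-1)>|G|.\tag{4}$$

Take copies $B_0,\dots,B_{L+1}$ of $B$. Glue $B_i$ to $B_{i+1}$ along $F$ when $i$ is even, and along $G$ when $i$ is odd. Call the shared set $S_i$. Since $F\cap G=X$, copies that are not consecutive share only $X$.

The *block* is $B_1\cup\dots\cup B_L$. Its *ends* are $S_0$ and $S_L$, which we identify with $F$ and $G$. Both are closed in the block, by Lemma 2.5. Let $\Lambda$ be the set of tuples of the block that are inside neither end. Then $\Lambda$ is an attachment to $F$, and also to $G$. We will use the following observation twice.

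> $(*)$ Suppose that a set of tuples of the block is connected through elements outside $X$, and meets both $F\setminus X$ and $G\setminus X$. Then it meets all $L+1$ disjoint sets $S_i\setminus X$. A tuple meets at most two of these, so the set has more than $k$ tuples.

Fix labelings of $F$, $G$ and $\Lambda$, to be chosen below. A *block TID* is built from a simple bipartite graph as follows.

* Each left node is a copy of $F$, and each right node is a copy of $G$. These copies share only $X$.
* Each edge is a fresh copy of the block, whose ends are its two nodes.
* Each node may also carry labeled attachments, on fresh elements.

Expand $q$ at $(F,\omega)$ for every world $\omega$ of $F$. Average over $\omega$, merge terms that agree on attachments, and drop zero coefficients. For all attachments $P$ to $F$ we obtain

$$\mathbb E_\omega\,\bar q(\omega\cup P)=\sum_{i\in I}w_i\,\chi_i(P).\tag{5}$$

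Here the $w_i$ are nonzero rationals. The $\chi_i$ are distinct, $\{0,1\}$-valued, nonincreasing, and multiplicative as in (2). We call $I$ the set of left *colors*. Define $w'_j,\chi'_j$ for $j\in J$ in the same way at $G$.

For a labeled attachment $P$ to $F$, let $y^P_i$ be the expectation of $\chi_i$ on a world of $P$. We use the same notation at $G$. Finally, with $W$ a random world of $\Lambda$, let

$$M_{ij}=\mathbb E\big[\chi_i(W)\,\chi'_j(W)\big].$$

The next lemma generalizes the Möbius formula for Type II queries in [14].

**Lemma 3.1.** *In a block TID,*

$$\Pr(\neg q)=\sum_\sigma\ \prod_{u\text{ left}}w_{\sigma(u)}\prod_{v\text{ right}}w'_{\sigma(v)}\ \prod_{P\text{ attached at }x}y^P_{\sigma(x)}\ \prod_{\text{edges }uv}M_{\sigma(u)\sigma(v)},\tag{6}$$

*where $\sigma$ ranges over the colorings of the left nodes by $I$ and the right nodes by $J$.*

*Proof.* The *star* of a node consists of the tuples inside it, its attachments, and the copies of $\Lambda$ on its edges. A minimal match has at most $k$ tuples and is connected through elements outside $X$. By $(*)$, it meets at most one node outside $X$, so it lies in a star. Hence $\bar q$ of a world is the product, over all nodes, of $\bar q$ of its restriction to the star.

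Fix the worlds of all edges and attachments. The stars are then independent. The pieces of a star are disjoint outside its node, so (5) and multiplicativity express its expectation as a sum over the colors of that node. Multiply out, and average over the edges and attachments, which are independent. ∎

### 3.2 Designing the Block

We use two lemmas of Kenig and Suciu, in the following combined form.

**Lemma 3.2** [14, Lemmas 1.1 and 1.2]. *Let $\phi$ be the multilinear polynomial of a Boolean function, and let $x,x'$ be two of its variables. Suppose that the function is not a conjunction of two functions on disjoint sets of variables, one containing $x$ and the other $x'$. Then the $2\times2$ matrix $(\phi[x:=a,x':=b])_{a,b\in\{0,1\}}$ is non-singular for some assignment of the other variables in $\{0,c,1\}$.*

**Lemma 3.3.** *The labelings of $F,G,\Lambda$ can be chosen so that $M$ has rank 2 and contains a non-singular $2\times2$ submatrix $A$ with positive entries.*

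*Proof.* Consider the whole chain $B_0\cup\dots\cup B_{L+1}$. Let $x$ be the copy of $g$ in $B_0$, and $x'$ the copy of $f$ in $B_{L+1}$. Consecutive copies of $B$ share their $f$ or their $g$, so $x$ and $x'$ belong to one lineage component.

If $\bar q$ is a conjunction of two functions on disjoint variables, then every minimal match lies among the variables of one of them. Hence no such conjunction separates $x$ from $x'$. Lemma 3.2 now gives a labeling of the other tuples for which the $2\times2$ matrix is non-singular.

The chain is a block TID with one edge and two attachments, one containing $x$ and the other $x'$. By (6), the non-singular matrix has the form

$$Y\operatorname{diag}(w)\,M\operatorname{diag}(w')\,Y'^{\mathsf T}.$$

Thus $M$ has rank at least 2.

Keep the labelings of $F$ and $G$, and view $M$ as a function of the probabilities on $\Lambda$. Its entries are multilinear, nonnegative and nonincreasing. At a Boolean point the world $W$ is fixed, so $M$ is an outer product. Apply Lemma 1.1. ∎

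We fix these labelings from now on.

**Lemma 3.4.** *There is a labeled attachment $P$ to $F$ whose vector $y=y^P$ has positive and pairwise distinct entries. There is also such an attachment $P'$ to $G$, with vector $y'$.*

*Proof.* For colors $i\ne i'$, take an inclusion-minimal attachment on which $\chi_i$ and $\chi_{i'}$ differ, and label all its tuples $c$. The two functions differ on exactly one world, so their expectations differ. All entries of its vector are positive, because every $\chi$ equals 1 on the empty world.

Combining attachments with $\oplus$ multiplies their vectors entrywise. Take several copies of each attachment above. For each pair of colors, the multiplicities that make their entries equal lie in a proper hyperplane. Choose positive integers outside these finitely many hyperplanes. ∎

### 3.3 The Reduction from #IS to $q$

The weights in (6) can be negative, and there can be many colors. We deal with both difficulties by interpolation, in the manner of Vadhan [18]. Let $U\subseteq\mathbb Q^I$ be the column space of $M$, and $U'\subseteq\mathbb Q^J$ its row space. Both have dimension 2. To *place* a vector $z$ at a node $x$ means to insert the factor $z_{\sigma(x)}$ in (6).

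**Lemma 3.5.** *Fix finitely many vectors in $U$ and in $U'$. Consider the sum (6), with copies of $P,P'$ as attachments, and with these vectors placed at left and right nodes respectively. It can be computed in polynomial time from the values $\Pr(\neg q)$ on block TIDs whose attachments are copies of $P$ and $P'$.*

*Proof.* Join a left node to a new right node that carries $m$ copies of $P'$. This has the effect of placing the vector

$$z(m)=\sum_{j\in J}w'_j\,(y'_j)^m\,M_{\cdot j}\in U.$$

Let $\lambda$ be a nonzero linear functional on $U$. Then $\lambda(z(m))$ is a linear combination of the exponentials $(y'_j)^m$, whose bases are positive and distinct, and some coefficient is nonzero. Such a function has fewer than $|J|$ real zeros. So each line through the origin contains $z(m)$ for fewer than $|J|$ values of $m$.

Suppose that a vector $z\in U$ is placed $N$ times. As a function of $z$, the sum is a homogeneous polynomial of degree $N$ on $U$. The values $m\le(N+2)|J|$ supply $N+1$ pairwise linearly independent vectors $z(m)$, and these determine the polynomial.

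The case of $U'$ is symmetric. We eliminate the fixed vectors one after another, which nests a constant number of interpolations. ∎

**Reducing to two colors.** Let $A$ occupy the rows $i_0,i_1$ of $M$, and index its rows and columns by $\{0,1\}$. For $a\in\{0,1\}$, let $I_a$ be the set of colors $i$ whose row equals $\rho_i$ times row $i_a$, for some $\rho_i\neq0$. Then $z_i=\rho_iz_{i_a}$ for all $z\in U$ and $i\in I_a$.

For each of the $e$ remaining colors $h$, choose $z^h\in U$ that vanishes at $h$, but not at $i_0$ or $i_1$. This is possible because row $h$ is either zero or proportional to neither of these two rows.

Consider a left node with $\Delta$ edges. Place all the $z^h$ at it, place one more vector $z\in U$, and attach $m$ copies of $P$. The colors outside $I_0\cup I_1$ now contribute 0. The colors in $I_a$ together act as the single color $i_a$, with weight

$$z_{i_a}\cdot\prod_hz^h_{i_a}\cdot\sum_{i\in I_a}w_i\,\rho_i^{\Delta+e+1}\,y_i^m .$$

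For a large constant $m$ the last sum is nonzero, since the term with the largest $y_i$ dominates. The pair $(z_{i_0},z_{i_1})$ can be any pair of rationals, because the two rows are independent.

The same construction applies to right nodes. For nodes of a fixed degree, we can therefore prescribe any two rational weights for the colors $0,1$, while every edge has the matrix $A$.

**Counting independent sets.** Let $H$ be a 3-regular graph. Create a left node for each vertex of $H$. Create a right node for each edge of $H$, joined to its two endpoints, and give it the weights $(A_{11}^2,-A_{10}^2)$. Summing over the color of this right node yields the symmetric matrix $E=A\operatorname{diag}(A_{11}^2,-A_{10}^2)A^{\mathsf T}$, where

$$E_{11}=0,\qquad E_{01}=A_{10}A_{11}\det A,\qquad E_{00}=(A_{00}A_{11}+A_{01}A_{10})\det A .$$

Both $E_{01}$ and $E_{00}$ are nonzero, by Lemma 3.3. Give the left nodes the weights $(1,(E_{00}/E_{01})^3)$. A coloring of the vertices then contributes $E_{00}^{|E(H)|}$ if the vertices of color 1 are independent, and 0 otherwise. Hence the sum is $E_{00}^{|E(H)|}\cdot\#\mathrm{IS}(H)$.

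By Lemma 3.5, we can compute $\#\mathrm{IS}(H)$ from the values $\Pr(\neg q)$ on polynomially many block TIDs of polynomial size.

### 3.4 Finding the Instances in a Random Database

We first return from $q$ to $Q$. Call a set of tuples a *local attachment* to $Y$ if all its subsets of at most $k$ tuples are attachments to $Y$. These are the sets to which (3) applies.

The tuples of a block TID form a local attachment to $X$. Indeed, split any set of at most $k$ of them into parts connected through elements outside $X$. By $(*)$ each part lies in a star, and a star is an attachment to $X$ by Lemma 2.5. The parts share no element outside $X$.

**Lemma 3.6.** *Let $(X',q')\to(Y,q'')$ be a step that uses the set $\omega$. There are attachments $P_1,\dots,P_m$ to $Y$ and rationals $b_j$ such that, for every local attachment $W$ to $Y$,*

$$\bar q''(W)=\sum_jb_j\,\bar q'\big(\omega\cup(W\oplus P_j)\big).$$

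*Each set $\omega\cup(W\oplus P_j)$ is a local attachment to $X'$.*

*Proof.* Let $q''=q_1$ in the expansion (3) of $q'$. The functions $\bar q_i$ are distinct homomorphisms from the monoid of attachments to $(\mathbb Q,\cdot)$. By Dedekind's lemma they are linearly independent. So we can choose $P_j$ and $b_j$ such that $\sum_jb_j\bar q_i(P_j)$ equals $1/\mu_1$ for $i=1$, and 0 for the other $i$. Apply (3) to $W\oplus P_j$, and use that connected queries are multiplicative. The last claim follows from $X'\le Y$ and Lemma 2.5(1). ∎

Apply this lemma backwards along the steps that lead to $(X,q)$, giving probability 1 to the tuples of $\omega$ and $P_j$. Each value $\Pr(\neg q)$ becomes a fixed linear combination of values $\Pr(\neg Q)$.

The structures underlying these instances of $Q$ are built from the empty structure by polynomially many *extensions* $Z\subseteq Z'$. An extension adds fresh elements, and tuples that contain at least one of them. Only finitely many isomorphism types of extensions occur:

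1. Extensions with $Z\le Z'$. These are the steps leading to $X$, the attachments $P_j,P,P'$, and the nodes $X\le F$ and $X\le G$.
2. The block, as an extension of $Z=F\cup G$.

Let $\beta=t\alpha$. Call an extension *abundant* if $\delta_\beta(Y/Z)>0$ whenever $Z\subsetneq Y\subseteq Z'$.

**Lemma 3.7.** *All these extensions are abundant.*

*Proof.* For the first kind, this follows from (1) and $t<1$.

For the block, link two elements of $Y\setminus Z$ if they occur in a common tuple inside $Y$. The quantity $\delta_\beta(Y/Z)$ is additive over the connected classes, so we may assume that there is one class $V$. Consider the tuples inside $Y$ that meet $V$.

If none of them meets $G\setminus X$, then $\delta_\alpha(Y/Z)=\delta_\alpha(F\cup V/F)\ge0$, and (1) applies. The same holds if none meets $F\setminus X$. Otherwise $|V|\ge L-1$ by $(*)$. Since $F$ is closed,

$$\delta_\alpha(Y/Z)\ge\delta_\alpha(F)-\delta_\alpha(F\cup G)\ge-|G|.$$

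By (1) and (4), $\delta_\beta(Y/Z)\ge-|G|+(1-t)(L-1)>0$. ∎

The next lemma is a version of the extension theorems of [16, 17].

**Lemma 3.8.** *For every abundant extension $Z\subseteq Z'$ there is $\gamma>0$ such that almost every $D$ with exponents $\beta$ has the following property. For every $T\subseteq[n]$ with $|T|\le n^\gamma$, every injection $Z\to T$ extends to an injection $Z'\to[n]$ that maps the new elements outside $T$, and the new tuples to tuples of $D$.*

*Proof.* We may assume that there is a new tuple. Let $\eta\in(0,1]$ be the minimum of $\delta_\beta(Y/Z)$ over $Z\subsetneq Y\subseteq Z'$, and let $\gamma=\eta/2$. Fix $T$ and the injection. The expected number of successful extensions is $\nu=n^{\delta_\beta(Z'/Z)+o(1)}$.

Consider the ordered pairs of candidate extensions, possibly equal, that share a new tuple. Let $\Gamma$ be the sum, over these pairs, of the probability that both succeed. Janson's inequality [13] states that the probability that no candidate succeeds is at most $\exp(-\nu^2/2\Gamma)$.

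Group the pairs by the set $Y\supsetneq Z$ of elements that the first candidate maps into the image of the second. All shared tuples are images of tuples inside $Y$. So this group contributes at most $\nu^2n^{-\delta_\beta(Y/Z)+o(1)}$ to $\Gamma$. The failure probability is therefore at most $\exp(-n^{\eta-o(1)})$. There are only $\exp(O(n^\gamma\log n))$ choices of $T$ and the injection. ∎

*Proof of Theorem 2.8(1).* Almost every $D$ satisfies Lemma 3.8 for all our extension types. If $H$ has at most $n^{\gamma'}$ vertices, for a small enough constant $\gamma'>0$, then every instance produced by the reduction is within the size bound of that lemma.

Embed such an instance into $D$ one extension at a time, where $T$ is the set of elements used so far. Each step is an exhaustive search over a constant number of elements. Copy the labels to the image, and give probability 0 to all other tuples of $D$. This labeling of $D$ has the same value $\Pr(Q)$ as the instance. ∎

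### 3.5 Random Probabilities

*Proof of Theorem 2.4.* Given a 3-regular graph $H$, choose $n$ polynomially large, as in Definition 2.2 with $c=1/2$, and sample $D$. Call $D$ *reliable* if the assumed algorithm, conditioned on $D$, errs with probability at most $0.22$. By Markov's inequality, $D$ is reliable and satisfies Definition 2.2 with probability at least $1-0.1/0.22-o(1)$, which exceeds $0.54$ for large $n$.

We show that, on such a $D$, we can evaluate $Q$ on any labeling $p^*$ with exponentially small error probability. We then obtain $\#\mathrm{IS}(H)$ by a majority vote over independent samples of $D$.

Let $N=|\mathcal R|n^r$. The probability of $Q$ on $D$ is a multilinear polynomial $\phi(p)$ with integer coefficients and degree at most $N$. The number $2^N\phi(p^*)$ is an integer in $[0,2^N]$. So it suffices to find it modulo $N$ distinct primes $\ell\in(100N,N^2)$. None of these primes divides $n$.

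Choose $u\in\mathbb F_\ell^D$ uniformly. For each $a=1,\dots,100N$, form a query by choosing, for every tuple $f$, a uniform $j\in[n^C]$ subject to

$$j/n^C\equiv p^*(f)+a\,u(f)\pmod\ell ,$$

and giving $f$ the probability $j/n^C$. For each $a$ the residues are independent and uniform. Hence the query is within total variation distance $N\ell/n^C=o(1)$ of the distribution in the theorem.

Modulo $\ell$, the correct answers are values of the univariate polynomial $a\mapsto\phi(p^*+au)$, of degree at most $N$. The Berlekamp–Welch algorithm (see [10]) recovers this polynomial, and hence $\phi(p^*)\bmod\ell$, if at most $49N$ answers are wrong. This condition fails with probability at most $0.22/0.49+o(1)<0.46$. Repeating and taking the majority completes the proof. ∎

## 4 Tractability of $\alpha$-Safe Queries

In this section we prove Theorem 2.8(2). Fix $t>1$, write $\delta=\delta_\alpha$, and let

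$$\kappa=\frac{t}{t-1},\qquad s=\lceil\kappa rk\rceil .$$

Call $D$ *sparse* if $\delta_{t\alpha}(Y)\ge0$ for every set $Y$ of at most $3s$ elements. A violation is a copy of one of finitely many structures, each of which has $o(1)$ copies in expectation. So almost every $D$ with exponents $t\alpha$ is sparse.

The algorithm tests this condition, and rejects if it fails. Here and below it compares values of $\delta$ only on structures of bounded size. These comparisons form a fixed finite table, even if $\alpha$ or $t$ is irrational.

### 4.1 Closures

Let $D$ be sparse. By (1), every set $Y$ of at most $3s$ elements satisfies

$$|Y|\le\kappa\,\delta(Y).\tag{7}$$

Call a set $Y$ *locally closed* if $\delta(Z\cap Y)\le\delta(Z)$ for all sets $Z$ of at most $2s$ elements. The empty set is locally closed, and so is any intersection of locally closed sets. If $Y$ is locally closed, then $Y\le Z$ for every $Z\supseteq Y$ with $|Z|\le2s$.

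**Lemma 4.1.** *For every set $V$ of at most $rk$ elements, one can compute in polynomial time a locally closed set $\operatorname{cl}(V)\supseteq V$ with at most $s$ elements. Moreover, $V\subseteq V'$ implies $\operatorname{cl}(V)\subseteq\operatorname{cl}(V')$.*

*Proof.* Minimize $\delta$ over the supersets of $V$ with at most $3s$ elements. A minimizer $Y$ has $\delta(Y)\le\delta(V)\le rk$, so $|Y|\le s$ by (7). If $|Z|\le2s$, then $Z\cup Y$ is one of the candidates, and therefore

$$\delta(Z\cap Y)\le\delta(Z)+\delta(Y)-\delta(Z\cup Y)\le\delta(Z).$$

Thus every minimizer is locally closed. In particular, the intersection of two minimizers is a minimizer. Let $\operatorname{cl}(V)$ be the smallest one.

If $V\subseteq V'$, then $\operatorname{cl}(V)\cap\operatorname{cl}(V')$ contains $V$, and its value of $\delta$ is at most that of $\operatorname{cl}(V)$. So it equals $\operatorname{cl}(V)$. ∎

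For a tuple or a match, we write $\operatorname{cl}$ for the closure of its set of elements. The next lemma plays the role of the separator variable in [7].

**Lemma 4.2.** *Let $X$ be locally closed in $D$, and let $q$ be a connected query over $X$. Let $K$ be a lineage component of a subset of $D$, and suppose that $\bigcap_{f\in K}\operatorname{cl}(f)=X$. Then $(X,q)$ has a bridge.*

*Proof.* Take a walk $f_0,C_1,f_1,\dots,C_m,f_m$, where each $C_i\subseteq K$ is a minimal match containing $f_{i-1}$ and $f_i$, and where every tuple of $K$ occurs among the $f_i$. Let $F_i=\operatorname{cl}(f_i)$ and $B_i=\operatorname{cl}(C_i)$, as induced substructures of $D$. By Lemma 4.1, the sets $X$, $F_{i-1}$ and $F_i$ are closed in $B_i$.

We unfold the walk. Take *fresh* copies of $B_1,\dots,B_m$, and glue the $i$-th to the next along $F_i$. Call the result $B$. Let $F$ be the set $F_0$ in the first copy, and let $G$ be the set $F_m$ in the last copy. By Lemma 2.5, the sets $X$, $F$ and $G$ are closed in $B$.

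An element of $F\cap G$ has passed through every gluing, so it is a copy of an element of $F_0\cap\dots\cap F_m=X$. Hence $F\cap G=X$. Finally, the copies of the $C_i$ are minimal matches, and consecutive ones share a tuple. They connect the copy of $f_0$ inside $F$ to the copy of $f_m$ inside $G$. ∎

The walk may be long and may depend on $D$. This does not matter, because $\alpha$-safety excludes bridges of every size.

### 4.2 The Algorithm

We define a procedure $\mathrm{Eval}(X,q,W)$ that returns the probability that a world of $W$ does not satisfy $q$. Its arguments satisfy the following invariant:

* $X$ is a locally closed substructure of $D$, and $(X,q)$ is reachable;
* $W\subseteq D$ has no tuple inside $X$, and $X\subseteq\operatorname{cl}(f)$ for all $f\in W$.

**Step 1.** Compute the lineage components of $W$. They are independent, so the answer is the product of their values. The empty product is 1.

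**Step 2.** For each component $K$, let $Y=\bigcap_{f\in K}\operatorname{cl}(f)$. Let $K_Y$ be the set of tuples of $K$ inside $Y$.

**Step 3.** For each $\omega\subseteq K_Y$, take an expansion of $q$ at $(Y,\omega)$, with terms $q_{\omega,i}$ and coefficients $\mu_{\omega,i}$. The value of $K$ is

$$\sum_{\omega\subseteq K_Y}\Pr(\omega)\sum_i\mu_{\omega,i}\;\mathrm{Eval}(Y,q_{\omega,i},K\setminus K_Y).$$

To compute $\Pr(\neg Q)$, expand $Q$ at $(\emptyset,\emptyset)$ and call $\mathrm{Eval}(\emptyset,q_i,D)$ on each term.

*Proof of Theorem 2.8(2).* We first check correctness. The set $Y$ is locally closed, contains $X$, and has at most $s$ elements. So $X\le Y$, and the recursive calls satisfy the invariant. Any $k$ tuples together with $Y$ span at most $rk+s\le2s$ elements. Hence every set of at most $k$ tuples of $K\setminus K_Y$ is an attachment to $Y$, and Lemma 2.6 justifies Step 3. The initial expansion is justified in the same way.

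Since $Q$ is $\alpha$-safe, the pair $(X,q)$ has no bridge. Lemma 4.2 then gives $Y\supsetneq X$, so the recursion has depth at most $s+1$. There are only finitely many queries over sets of at most $s$ elements, up to renaming. Thus the expansions come from a fixed table, and each component causes $O(1)$ calls. Each call enumerates only sets of bounded size. The total running time, and the bit length of all numbers, are therefore polynomial. ∎

### 4.3 Locating the Threshold

Definition 2.7 quantifies over structures of unbounded size. Nevertheless, the transition can be located to any precision.

**Proposition 4.3.** *Given $Q$, a rational vector $\alpha$, and rationals $0<t_1<t_2$, one can compute a true statement among the following two: "$Q$ is hard at $t\alpha$ for all $t<t_1$", and "$Q$ is easy at $t\alpha$ for all $t\ge t_2$".*

*Proof.* Apply this section to the vector $t_1\alpha$, with the ratio $t_2/t_1$ in the role of $t$. Expansions are computable, because agreement on attachments can be tested on attachments with at most $k$ tuples. Fix one expansion for each case. We can then list the finitely many pairs $(X,q)$ with $|X|\le s$ that are reachable through these expansions.

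Consider a chain built in Lemma 4.2. At position $i$, record the isomorphism type over $X$ of the triple $(F_i,\ f_i,\ F_0\cap\dots\cap F_i)$. If two positions have the same type, cut out the part between them. The result is again a bridge. So whenever Lemma 4.2 applies, there is a bridge whose size has a computable bound.

Search for bridges up to that bound. If one is found, Theorem 2.8(1) gives the first statement. Otherwise $\mathrm{Eval}$ makes progress on every sparse database. For $t\ge t_2$, almost every database with exponents $t\alpha$ is sparse, and this gives the second statement. ∎

## 5 Conclusions

The worst-case dichotomy divides UCQs into two classes. We have refined it by a density threshold. On the sparse side, a single algorithm evaluates the query on almost all databases. On the dense side, almost every database is already #P-hard, both with chosen probabilities in $\{0,1/2,1\}$ and with random probabilities of logarithmic precision.

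We leave three questions open. We do not know whether a finite threshold $\tau$ is always rational when $\alpha$ is. We do not know what happens at $t=\tau$, where constant and logarithmic factors in the density should matter. Finally, we do not know whether every UCQ has a similar threshold for plain model counting on a random database, where all stored tuples have probability $1/2$.
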